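# Two-Moment Staffing of GI/H/n and GI/GI/n Queues: The Worst Case in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Shroff and Sinha staff a GI/H/n queue for the target $P\{W>t\}\le\delta$ with $\tau\ln(1/\delta)$ spare servers, where $\tau$ is Kingman's two-moment constant. We determine how many are needed when only the mean and variance of the service time are known. We assume FCFS service, renewal arrivals of fixed shape and finite variance, a fixed threshold $t$, and $1\ll\ln(1/\delta)\ll n$. The answer is asymptotically $\tau^*\ln(1/\delta)$, where $\tau^*$ solves an explicit scalar equation. This holds both for all service laws and for hyper-exponential laws with coefficient of variation above one. In both cases $\tau^*=\tau$ if and only if $\tau\ge1$. For $\tau<1$, two job types with parameters depending on $n$ force a larger constant, and $\tau^*\sim1/\ln(1/\tau)$ as $t\to\infty$.

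## 1 Introduction

The operator of a data center or call center must decide how many servers to run beyond the offered load. The service time distribution is seldom known, especially in its tail, so staffing rules that use only a mean and a variance are attractive. This paper finds the range in which the standard rule of this kind is safe in heavy traffic, and the rule that replaces it outside that range.

The classical limits are due to Kingman [3] and Köllerström [4] for a fixed number of servers, and to Halfin and Whitt [5] for many servers. Zheng, Shroff and Sinha [1, Section 4] apply the former to their Bounded-Waiting-Time (BWT) class, in which the probability $\delta_n$ of waiting longer than $t$ tends to zero. For a fixed hyper-exponential law with mean 1 and variance $\sigma^2$, and for $\ln(1/\delta_n)=o(\sqrt n)$, their rule is

$$n(1-\rho_n)\sim\tau\ln\frac1{\delta_n},\qquad \tau=\frac{c^2+\sigma^2}{2t}.\tag{1}$$

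Here $\rho_n$ is the traffic intensity and $c$ is the coefficient of variation of the inter-arrival time. The same two-moment exponent appears in the Halfin–Whitt results of Gamarnik and Momčilović [6] and Gamarnik and Goldberg [7], also for a fixed law.

Three lines of work bear on whether (1) holds uniformly in the service law. First, Li and Goldberg [8] and Hong [9] prove bounds that are uniform in $n$ and $\rho_n$. The tail bound of [8] uses a moment of order $r>2$ and decays like a power $r/2$, while [9] bounds the mean. Second, extremal problems under moment constraints have been studied for a fixed number of servers, both for the mean wait [10, 11] and for the decay rate as $t\to\infty$ [12]. Rare long jobs, which our example also uses, are a standard device there. Third, for heavy-tailed laws it is known that a long wait requires enough long jobs to occupy the spare capacity [13]. None of these works gives the worst-case staffing constant.

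*We show that two moments force the tail to decay exponentially in the number of spare servers, and we compute the worst-case exponent.* Our results concern FCFS queues with fixed $t$, $\rho_n\to1$ and $n(1-\rho_n)\to\infty$. They are as follows.

- We find the exponent for service laws that vary with $n$ (Proposition 1). It equals Kingman's exponent for every $t$ exactly when a Lindeberg condition holds (Corollary 5).
- To first order, rule (1) is valid uniformly over service laws with two given moments if and only if $\tau\ge1$. For $\tau<1$ we construct examples that need more servers, and prove that they are asymptotically worst (Proposition 6).
- For Poisson arrivals, hyper-exponential service, $\tau>1$ and $\ln(1/\delta_n)=o(\sqrt n)$, the rule is eventually within one server of the worst-case requirement (Proposition 8 and Corollary 9).

Section 2 sets up the model. Section 3 treats sequences of service laws, and Section 4 treats the worst case. Sections 5 and 6 give the staffing rule and numerical values, and Section 7 concludes.

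## 2 System Model and QoS Class

### 2.1 System Model and Preliminaries

There are $n$ identical servers and an unbounded FCFS queue. The inter-arrival times are i.i.d. copies of $\xi/\lambda$, where $\lambda=\lambda_n<n$. The variable $\xi>0$ has a fixed law with mean 1 and variance $c^2<\infty$. The service times are i.i.d. copies of $S>0$, independent of the arrivals, with

$$ES=1,\qquad \operatorname{Var}S=\sigma^2\in(0,\infty),\qquad v=ES^2=1+\sigma^2 .$$

Let $\mathcal G$ be the set of all service laws with these moments. When $\sigma^2>1$, let $\mathcal H\subset\mathcal G$ consist of the hyper-exponential laws $P\{S>x\}=\sum_iP_ie^{-\mu_ix}$, with any finite number of phases.

We write $\varepsilon=1-\lambda/n$, and $s=n-\lambda=n\varepsilon$ for the number of spare servers. All limits are taken along sequences of systems with

$$\varepsilon\to0,\qquad s\to\infty.\tag{2}$$

Constants denoted by $C$ depend only on $\sigma$ and the law of $\xi$. The variables $S_e$ and $S_{ee}$ have densities $P\{S>x\}$ and $(2/v)E(S-x)^+$ on $(0,\infty)$, respectively.

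If job $j$ arrives at time $a_j$ and has service time $S_j$, it starts service at

$$b_j=\max\bigl\{a_j,\ \text{the $n$-th largest of }(b_l+S_l)_{l<j}\bigr\}.\tag{3}$$

The second term is omitted when there are fewer than $n$ earlier jobs. By (3), deleting jobs or adding servers cannot increase any start time. The stationary system is the increasing limit of systems started empty further and further in the past. Its waiting time is denoted by $W_n$.

### 2.2 Definition of the Robust BWT Class

Fix $t>0$, and let $\mathcal C$ be $\mathcal G$ or $\mathcal H$. The *robust BWT requirement* is

$$\sup_{G\in\mathcal C}P_G\{W_n>t\}\le\delta_n,\qquad \delta_n\to0,$$

where $P_G$ refers to the system with service law $G$. The worst law may depend on $n$.

Relation (1) is unchanged when $\delta_n$ is doubled, so it can describe the tail only on the logarithmic scale. We work on that scale except in Proposition 8 and its application.

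## 3 Heavy Traffic Limit Analysis for a Sequence of Service Laws

The next result shows that the tail depends on how the second moment of the service time is spread over jobs of length of order $1/\varepsilon$.

**Proposition 1.** *Assume (2). Let the $n$-th system have service law $G_n\in\mathcal G$, and assume that $\varepsilon S_{ee}$ converges in distribution to a variable $U$ with values in $[0,\infty]$. Then*

$$\lim\ -\frac1s\ln P\{W_n>t\}=I(t):=\inf_{T\ge0}J(t,T),$$

*where*

$$J(t,T)=\sup_{\theta\ge0}\{\theta(t+T)-\Lambda(\theta,T)\},$$

$$\Lambda(\theta,T)=\frac{\theta^2}{2}\Bigl((c^2-1)T+vE\bigl[(T-U)e^{\theta U};\,U<T\bigr]\Bigr).\tag{4}$$

The value $I(t)=\infty$ is allowed. Since $[0,\infty]$ is compact, every sequence in $\mathcal G$ has a subsequence to which the proposition applies. The inf–sup form is familiar from the many-sources asymptotics of Botvich and Duffield [14].

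For the proof we use an *artificial system* whose servers never rest. Take i.i.d. copies $R_1,\dots,R_n$ of $S_e$ and, independently, i.i.d. copies $S'_1,S'_2,\dots$ of $S$. Let $D_i$ be the $n$-th largest of

$$R_1,\dots,R_n,\ D_1+S_1',\dots,D_{i-1}+S'_{i-1}.$$

Then $D_1\le D_2\le\cdots$ are the epochs of $n$ independent stationary renewal processes. Let $N(x)$ count these epochs in $(0,x]$. Independently, let $0=a_0<a_1<\cdots$ be the arrival times, and put $A(x)=\max\{j:a_j\le x\}$.

The next lemma adapts the queue-length comparisons of Gamarnik and Goldberg [7] to waiting times. Their lower bound is for Poisson arrivals, and part (b) adds a coupling that allows renewal arrivals.

**Lemma 2.**

*(a) $P\{W_n>t\}\le P\{A(x)\ge N(x+t)\text{ for some }x\ge0\}$.*

*(b) For every integer $j\ge0$, every $\eta>0$ and $0<K<\lambda/2$,*

$$P\{W_n>t\}\ge\Bigl(1-\frac{c^2}{2K\eta}\Bigr)^{\!+}\Bigl(\tfrac14e^{-\frac{(s+2K)^2}{\lambda-2K}}\,P\{N(a_j+t+2\eta)\le j\}-e^{-K\eta}\Bigr).$$

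*Proof.* (a) Put $i_{-1}=0$, and let $i_j$ be the first $i>i_{j-1}$ with $D_i>a_j$. Then

$$i_j=\max_{0\le l\le j}\{N(a_l)+j-l+1\}.$$

The event $\{i_j=i\}$ is determined by the arrivals, the $R$'s and $S'_1,\dots,S'_{i-1}$. Hence the variables $S_j=S'_{i_j}$ are i.i.d. copies of $S$, independent of the arrivals. Use them as the service times of an initially empty FCFS queue. Induction in (3) gives $b_j\le D_{i_j}$.

If $b_j>a_j+t$, then $N(a_j+t)<i_j$. So $N(a_j+t)-N(a_l)\le j-l$ for some $l\le j$. Now reverse time. The process $N$ is stationary and reversible, and the inter-arrival times are i.i.d. The last event therefore has the same probability as $\{N(a_k+t)\le k\text{ for some }k\le j\}$. Letting $j\to\infty$ proves (a).

(b) Consider the stationary system, with job 0 arriving at time 0. Take an independent Poisson process $0<\pi_1<\pi_2<\cdots$ of rate $\lambda-2K$, and define

$$E_1=\Bigl\{-a_{-l}\le\frac l{\lambda-K}+\eta\ \ \forall l\ge1\Bigr\},\qquad E_2=\Bigl\{\pi_l\ge\frac l{\lambda-K}-\eta\ \ \forall l\ge1\Bigr\}.$$

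Kingman's inequality [2] says that the mean supremum of a random walk with negative drift is at most its step variance divided by twice its absolute drift. With Markov's inequality, this gives $P(E_1^c)\le c^2/(2K\eta)$.

For $y=K/(\lambda-K)$ we have $Ee^{y-K\pi_1}=e^y(1-y)\le1$. Thus $e^{ly-K\pi_l}$ is a supermartingale, and $P(E_2^c)\le e^{-K\eta}$.

The positive values among $S_{-l}-\pi_l$, $l\ge1$, form a Poisson process with intensity $(\lambda-2K)P\{S>x\}\,dx$. Let $F$ be the event that there are at least $n$ of them. A Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. Applying the Cauchy–Schwarz inequality to the likelihood ratio of the two Poisson laws gives

$$\tfrac14\le P(F)\exp\bigl((s+2K)^2/(\lambda-2K)\bigr).$$

On $F$, choose $n$ of these values at random and call them $R_1,\dots,R_n$. Given $F$, they are i.i.d. copies of $S_e$. Build the artificial system from them, with $S_i'=S_{i-1}$.

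On $F\cap E_1\cap E_2$, the job that supplied $R_i$ leaves no earlier than $R_i-2\eta$. Induction in (3) then gives $b_j\ge D_{j+1}-2\eta$. If also $N(a_j+t+2\eta)\le j$, job $j$ waits longer than $t$. Since $E_1$ is independent of all the other events involved, (b) follows. ∎

Define the centered processes $X_1(x)=A(x)-\lambda x$ and $X_2(x)=nx-N(x)$. Put $\Lambda_1(\theta,T)=c^2\theta^2T/2$ and $\Lambda_2=\Lambda-\Lambda_1$.

**Lemma 3.** *Let $i\in\{1,2\}$.*

*(a) For every law in $\mathcal G$, all $x,h\ge0$ and $0\le\theta\le1$,*

$$\ln Ee^{\theta(X_i(x+h)-X_i(x))}\le C+Cn\theta^2(h+1)e^{2\theta h}.$$

*(b) Under the assumptions of Proposition 1, if $\theta\ge0$ and $\varepsilon x_n\to T\in[0,\infty)$, then*

$$s^{-1}\ln Ee^{\varepsilon\theta X_i(x_n)}\to\Lambda_i(\theta,T).$$

*Proof.* We may assume $\theta>0$.

**Arrivals.** Define $\omega$ by $Ee^{\theta-\omega\xi}=1$. Then $\omega=\theta+c^2\theta^2/2+o(\theta^2)$ as $\theta\to0$. Let $M$ be the renewal measure of the tilted law $e^{\theta-\omega u}P\{\xi\in du\}$. Conditioning on the last arrival in $[0,x]$ gives

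$$e^{-\omega\lambda x}Ee^{\theta A(x)}=\int_{[0,\lambda x]}e^{-\omega(\lambda x-u)}P\{\xi>\lambda x-u\}\,M(du).$$

The integrand is at least $e^{-\theta}$ times the tail of the tilted law at $\lambda x-u$. So the integral is at least $e^{-\theta}$. For $\theta\le1$ it is at most

$$M[0,1]\sum_{k\ge0}P\{\xi>k\}\le2\sum_{j\ge0}e^jP\{\xi_1+\dots+\xi_j\le1\},$$

which is finite by Chernoff's bound, because $\xi>0$. Hence

$$\bigl|\ln Ee^{\theta X_1(x)}-(\omega-\theta)\lambda x\bigr|\le C\qquad(\theta\le1).$$

This proves (b). It also proves (a), since $A(x+h)-A(x)$ is stochastically at most $1+A(h)$.

**Services.** Put $\kappa=e^\theta-1$. Let $Y$ be the sum of an independent number $\nu$ of copies of $S$, where $P\{\nu\ge k\}=e^{-\theta k}$ for $k\ge0$. Take $Y$, $S_e$ and $S_{ee}$ independent. The renewal count $N_1$ of one server satisfies

$$\varphi(x):=Ee^{-\theta N_1(x)}=P\{N_1(x)\le\nu\}=P\{S_e+Y>x\}.\tag{5}$$

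Write $g(\zeta)=Ee^{-\zeta S_e}$. Then

$$Ee^{-\zeta Y}=\frac{\kappa}{\kappa+\zeta g(\zeta)},\qquad 1-g(\zeta)=\frac{v\zeta}2Ee^{-\zeta S_{ee}}.\tag{6}$$

The Laplace transform of $\varphi(x)-e^{-\kappa x}$ is therefore

$$\frac1\zeta\Bigl(\frac\kappa{\kappa+\zeta}-\frac{\kappa g(\zeta)}{\kappa+\zeta g(\zeta)}\Bigr)=\frac{v\kappa}2\cdot\frac{Ee^{-\zeta(Y+S_{ee})}}{\kappa+\zeta}.$$

Inverting it gives the exact identity

$$e^{\kappa x}\varphi(x)=1+\frac{v\kappa}2E\bigl[e^{\kappa(Y+S_{ee})};\,Y+S_{ee}\le x\bigr].\tag{7}$$

Lorden's inequality [15] states that $\sum_{k\ge0}P\{S_1+\dots+S_k\le h\}\le h+v$. As $P\{\nu=k\}\le\theta$, it gives $P\{Y\le h\}\le\theta(h+v)$. Now $Ee^{\theta X_2(h)}=(e^{\theta h}\varphi(h))^n$, and $\theta\le\kappa\le2\theta$ for $\theta\le1$. So (7) and stationarity prove (a).

For (b), replace $\theta$ by $\varepsilon\theta$. By (6), $\varepsilon Y$ converges in distribution to an exponential variable of rate $\theta$. The limit law of $\varepsilon(Y+S_{ee})$ then has no finite atom. Hence the expectation in (7), at $x=x_n$, tends to

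$$E\Bigl[\int_0^{T-U}\theta e^{-\theta y}e^{\theta(y+U)}\,dy;\,U<T\Bigr]=\theta E\bigl[(T-U)e^{\theta U};\,U<T\bigr].$$

Also $\kappa/\varepsilon\to\theta$ and $(\kappa-\varepsilon\theta)x_n/\varepsilon\to\theta^2T/2$. Since $n/s=1/\varepsilon$, taking logarithms in (7) proves (b). ∎

The next lemma is a dyadic chaining estimate. It allows $s$ to grow arbitrarily slowly.

**Lemma 4.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$, independent of $n$, $\lambda$ and the law in $\mathcal G$, with the following property. If $\beta\ge\eta$, $h\ge1$, $0<y\le\eta h^{1/4}/4$ and $ye^{2y}\le\beta/C_\eta$, then for $i=1,2$ and all $x\ge0$,*

$$P\Bigl\{\sup_{0\le u\le h}[X_i(x+u)-X_i(x)]>\beta n\Bigr\}\le C\exp\Bigl(-\frac{n\beta y}{28h}\Bigr).$$

*Proof.* Put $h_j=2^{-j}h$, and choose $k$ with $\eta/4<h_k\le\eta/2$. Round $u$ to a multiple of $h_k$, upward for $X_1$ and downward for $X_2$. This lowers the increment by at most $nh_k\le\beta n/2$.

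The rounded interval is a union of dyadic subintervals of $[x,x+h]$, with at most one of each length $h_j$. We have $\sum_{j\ge0}2^{-j/4}<7$. So, on the event in question, for some $j\le k$ one of the $2^j$ increments of length $h_j$ exceeds $2^{-j/4}\beta n/14$.

Apply Chernoff's bound with

$$\theta_j=2^{-j/4}y/h_j=yh^{-1/4}h_j^{-3/4}\le1,$$

and put $q=n\beta y/(28h)$. By Lemma 3(a) and $h_j+1\le5h_j/\eta$, each such exceedance has probability at most

$$\exp\Bigl(C-2^{j/2}\Bigl(2q-\frac{5Cny^2e^{2y}}{\eta h}\Bigr)\Bigr)\le\exp(C-2^{j/2}q),$$

where we take $C_\eta=140C/\eta$. If $q\ge1$, then $\sum_j2^j\exp(-2^{j/2}q)\le Ce^{-q}$. If $q<1$, the claim is trivial. ∎

*Proof of Proposition 1.*

**Upper bound.** Put

$$Z(T)=\frac{X_1(T/\varepsilon)+X_2(T/\varepsilon+t)}n.$$

At $x=T/\varepsilon$, the inequality $A(x)\ge N(x+t)$ is equivalent to $Z(T)\ge t+T$. We show that, for every $T_1\ge0$,

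$$\limsup\frac1s\ln P\{Z(T)\ge t+T\text{ for some }T\ge T_1\}\le-\inf_{T\ge T_1}J(t,T).\tag{8}$$

With $T_1=0$, this and Lemma 2(a) give the upper bound. Fix a finite $r<\inf_{T\ge T_1}J(t,T)$.

First take $T_2>\max(T_1,t)$ large, and let $T'=2^kT_2$ with $k\ge1$. If $Z(T)\ge t+T$ somewhere in $[T'/2,T']$, then $X_1$ or $X_2$ exceeds $nT'/4$ somewhere in $[0,2T'/\varepsilon]$. For $T_2$ large enough, Lemma 4 applies for every $k$ with

$$\eta=1,\qquad\beta=T'/4,\qquad h=2T'/\varepsilon,\qquad y=\tfrac14\ln T'.$$

It bounds this probability by $C(T')^{-s/896}$. For $s\ge896$, the sum over $k$ is at most $CT_2^{-s/896}$. Enlarge $T_2$ so that this is at most $Ce^{-rs}$.

Next consider $[T_1,T_2]$. The function $\Lambda$ is continuous in $T$. By compactness there is $\bar\theta<\infty$ such that each $T\in[T_1,T_2]$ has some $\theta\le\bar\theta$ with $\theta(t+T)-\Lambda(\theta,T)>r$.

Fix $\eta\in(0,1]$. Choose $y>0$ with $ye^{2y}\le\eta/C_\eta$, and then $\Delta>0$ with $\eta y/(28\Delta)\ge r$. Cover $[T_1,T_2]$ by finitely many intervals $[T',T'+\Delta]$ with $T'\in[T_1,T_2]$. Apply Lemma 4 with $\beta=\eta$ and $h=\Delta/\varepsilon$. Outside an event of probability $O(e^{-rs})$, we then have $Z(T)\le Z(T')+2\eta$ throughout each interval.

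By Lemma 3(b) and Chernoff's bound,

$$P\{Z(T')\ge t+T'-2\eta\}\le e^{-s(r-2\eta\bar\theta)+o(s)}.$$

Let $\eta\to0$, and then let $r$ increase to the infimum. This proves (8).

**Lower bound.** Since $vP\{S_{ee}\le1\}\ge2\int_0^1(1-x)\,dx=1$, we have $vP\{U=0\}\ge1$. Hence $\Lambda_1$ and $\Lambda_2$ are entire power series in $\theta$, with nonnegative coefficients and no terms of degree below two.

Fix $T$ with $J(t,T)<\infty$. Then $T>0$, and $\Lambda(\cdot,T)$ is not identically zero. Its derivative therefore increases from 0 to $\infty$, and $J(\cdot,T)$ is finite and continuous.

Fix $\eta>0$. Choose $\theta>0$ so that the numbers $m_i=\partial_\theta\Lambda_i(\theta,T)$ satisfy $m_1+m_2=t+T+4\eta$. Put $x_1=T/\varepsilon$ and $x_2=x_1+t+2\eta$.

Tilt the law by $e^{\varepsilon\theta X_i(x_i)}$. Chernoff's bound, with Lemma 3(b) applied on both sides of $\theta$, shows that $X_i(x_i)/n\to m_i$ in probability under the tilted law. Undoing the tilt gives

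$$P\{X_i(x_i)\ge n(m_i-\eta)\}\ge e^{-s(\theta m_i-\Lambda_i(\theta,T))-o(s)},\qquad i=1,2.$$

Let $j=\lceil\lambda x_1+n(m_1-\eta)\rceil$. The event for $i=1$ implies $a_j\le x_1$, and the event for $i=2$ implies $N(x_2)\le j$. The two events are independent, so

$$P\{N(a_j+t+2\eta)\le j\}\ge e^{-sJ(t+4\eta,T)-o(s)}.$$

Apply Lemma 2(b) with $K=n\varepsilon^{3/4}$. Then $K/s\to\infty$ and $(s+2K)^2/(\lambda-2K)=o(s)$. Hence $P\{W_n>t\}\ge e^{-sJ(t+4\eta,T)-o(s)}$. Let $\eta\to0$ and optimize over $T$. ∎

**Corollary 5.** *Assume (2), and let $G_n\in\mathcal G$. Then $-s^{-1}\ln P\{W_n>t\}\to1/\tau$ for every $t>0$ if and only if*

$$E[S^2;\,S>r/\varepsilon]\to0\quad\text{for every }r>0.\tag{9}$$

*In particular, this holds for every fixed law in $\mathcal G$.*

*Proof.* The quantity $vP\{S_{ee}>x\}=E[((S-x)^+)^2]$ lies between $\frac14E[S^2;S>2x]$ and $E[S^2;S>x]$. So (9) says that every subsequential limit $U$ is 0. In that case $J(t,T)=(t+T)^2/(4\tau tT)$, whose minimum is $1/\tau$.

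For $0<z\le1$ and $u>0$ we have $(1-u)^+e^{zu}<1$. Taking $\theta=z/T$ in (4) gives, for any $U$,

$$J(t,T)\ge z+\frac{zt}T(1-\tau z),\qquad0<z\le1,\ T>0.\tag{10}$$

The inequality is strict if $P\{U>0\}>0$. Suppose this holds for some subsequential limit, and choose $t$ with $\tau>1$. Taking $z=1/\tau$ shows that $J(t,T)>1/\tau$ for every $T>0$, and $J(t,0)=\infty$. Taking $z=1$ shows that $\liminf_{T\to\infty}J(t,T)\ge1$. Since $J$ is lower semicontinuous in $T$, we get $I(t)>1/\tau$. ∎

## 4 Heavy Traffic Limit Analysis for the Robust BWT Class

We now minimize the exponent over service laws. The two classes are treated together, with the following notation.

| Class $\mathcal C$ | $k$ | $d=v-k$ | Density of $B$ |
|---|---|---|---|
| $\mathcal G$ | 1 | $\sigma^2$ | $2(1-u)$ on $(0,1)$ |
| $\mathcal H$ (with $\sigma^2>1$) | 2 | $\sigma^2-1$ | $e^{-u}$ on $(0,\infty)$ |

**Proposition 6.** *Assume (2). Then*

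$$\lim\ -\frac1s\ln\sup_{G\in\mathcal C}P_G\{W_n>t\}=\frac1{\tau^*},$$

*where $z^*=1/\tau^*$ is the unique positive solution of*

$$z\bigl[c^2+\sigma^2+d(\psi(z)-1)\bigr]=2t,\qquad\psi(z)=\max_{\ell\ge0}E\bigl[(1-\ell B)^+e^{z\ell B}\bigr].\tag{11}$$

*The exponent is attained by a sequence of two-point laws for $\mathcal G$, and of two-phase laws for $\mathcal H$. Moreover:*

1. *If $\tau\ge1$, then $\tau^*=\tau$.*
2. *If $\tau<1$, then $\tau<\tau^*<1$.*
3. *As $t\to\infty$ with $c$ and $\sigma$ fixed, $\tau^*\sim1/\ln(1/\tau)$. In particular, $\tau^*/\tau\to\infty$.*

*Proof.*

**The equation.** The expectation in (11) is continuous in $\ell$. It equals 1 at $\ell=0$ and tends to 0 as $\ell\to\infty$, so the maximum is attained. The function $\psi\ge1$ is finite, convex and nondecreasing. Thus (11) has a unique positive solution.

For $z\le1$ we have $(1-u)^+e^{zu}\le1$, so $\psi(z)=1$. For $z>1$, the right derivative of the expectation at $\ell=0$ is $(z-1)EB>0$, so $\psi(z)>1$. This proves statements 1 and 2.

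Also $E[(1-B)^+e^{zB}]\le\psi(z)\le e^z$, and $B$ has a positive density on $(0,1)$. Hence $\ln\psi(z)\sim z$ as $z\to\infty$. Taking logarithms in (11) proves statement 3.

**No sequence has a smaller exponent.** For $\mathcal G$, put $V=S$. For $\mathcal H$, let $V=1/\mu_i$ with probability $P_i$, so that $S$ is $V$ times an independent unit exponential. In both cases $EV=1$ and $EV^2=v/k$.

Let $\widehat V$ have the law of $V$ weighted by $V^2$. Comparing densities shows that $S_{ee}$ has the law of $\widehat VB$, with independent factors.

Take any sequence in $\mathcal C$, and pass to a subsequence along which $\varepsilon\widehat V$ converges in distribution to some $L\in[0,\infty]$. Proposition 1 applies with $U=LB$. For $x\ge v$,

$$E[V^2;V\le x]\ge(E[V;V\le x])^2\ge(1-v/x)^2.$$

Taking $x=\varepsilon^{-1/2}$ shows that $vP\{L=0\}\ge k$. Conditioning on $L$ in (4) now gives, for every $T>0$,

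$$\Lambda(z^*/T,T)\le\frac{(z^*)^2}{2T}\bigl[c^2-1+k+d\,\psi(z^*)\bigr]=\frac{z^*t}T.$$

Therefore $J(t,T)\ge z^*$ for all $T$, and $I(t)\ge z^*$. Apply this to laws $G_n$ that attain at least half of the supremum. Every subsequence has a further subsequence of the above kind, so the lower limit of the worst-case exponent is at least $z^*$.

**The example.** Put $w=d/k$. For $x>w$, define a law in $\mathcal C$ by

$$V=\begin{cases}1+x&\text{with probability }w/(w+x^2),\\[2pt] 1-w/x&\text{with probability }x^2/(w+x^2).\end{cases}\tag{12}$$

Here $EV=1$ and $\operatorname{Var}V=w$, so $S$ has exactly the prescribed moments. If $\tau\ge1$, keep $x$ fixed. Corollary 5 then gives the exponent $1/\tau=z^*$.

If $\tau<1$, let $\ell^*>0$ attain $\psi(z^*)$, and define

$$f(z)=\frac{z^2}2\Bigl(c^2-1+k+d\,E\bigl[(1-\ell^*B)^+e^{z\ell^*B}\bigr]\Bigr).$$

This function is convex on $[0,\infty)$, and $f(z^*)=z^*t$. Since $f(z)/z^2$ is nondecreasing, $f'(z^*)\ge2t$. Set

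$$T^*=f'(z^*)-t>0,\qquad x=\ell^*T^*/\varepsilon.\tag{13}$$

For the laws (12) with this $x$, the limit $L$ equals $\ell^*T^*$ with probability $w/(1+w)=d/v$, and equals 0 otherwise. Thus $\Lambda(z/T^*,T^*)=f(z)/T^*$, and

$$I(t)\le J(t,T^*)=\frac1{T^*}\sup_{z\ge0}\{z(t+T^*)-f(z)\}=z^*.$$

The last equality holds because, by (13), the supremum is attained at $z^*$. Proposition 1 completes the proof. ∎

**Remark 7.** In the example, a fraction of order $\varepsilon^2$ of the jobs have length of order $1/\varepsilon$. They carry a vanishing share of the load, but on average they occupy a number of servers of order $s$. By Corollary 5, no fixed law has this effect on the exponent. The example therefore limits the uniformity of (1), and does not contradict its use for a fixed law in [1].

For Poisson arrivals, $\tau=ES_e/t$. So rule (1) is uniformly valid exactly when *the threshold $t$ is at most the mean residual service time*. When $t$ is strictly smaller and service is hyper-exponential, we can go beyond the logarithmic scale.

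**Proposition 8.** *Assume (2), Poisson arrivals, $\sigma^2>1$ and $\tau>1$. Then*

$$E_C(n,\lambda)\,e^{-s/\tau}\le\sup_{G\in\mathcal H}P_G\{W_n>t\}\le(1+o(1))\,e^{-s/\tau},$$

*where $E_C(n,\lambda)$ is the Erlang delay probability with $n$ servers and offered load $\lambda$. If also $s=o(\sqrt n)$, the supremum is asymptotically equivalent to $e^{-s/\tau}$.*

*Proof.* Put $m=v/2=\tau t$.

**Lower bound.** Use the law (12). A job's wait is independent of its own type, and deleting the short jobs cannot increase the waits of the long jobs. The long jobs alone form an M/M/n queue. As $x\downarrow w$, its mean service time tends to $m$ and its offered load tends to $\lambda$. (The limiting law is the $H_2^*$ law of [16].) Its waiting-time tail therefore tends to $E_C(n,\lambda)e^{-st/m}$. When $s=o(\sqrt n)$, we have $E_C(n,\lambda)\to1$ by [5].

**Upper bound.** We split the event of Lemma 2(a) at $\bar x=m/\varepsilon-t$.

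For $x>\bar x$, take $T_1=(t+m)/2$ and $z=(t+T_1)/(2m)\in(1/\tau,1)$. By (10), for all $T\ge T_1$ and every $U$,

$$J(t,T)\ge\frac{(t+T_1)^2}{4mT_1}>\frac1\tau.$$

Since $\varepsilon\bar x\to m>T_1$, the estimate (8) shows that this part has probability $o(e^{-s/\tau})$. By passing to subsequences, the estimate is uniform over $\mathcal H$. It remains to prove that

$$P\{A(x)\ge N(x+t)\text{ for some }x\le\bar x\}\le e^{-s/\tau}.\tag{14}$$

Choose $\theta$ so that $\kappa=e^\theta-1=s/(\lambda m)$, and put $\gamma_i=P_i/\mu_i$. The function in (5) is

$$\varphi(x)=\sum_{i,j}\gamma_i(e^{xQ})_{ij},\qquad Q_{ij}=e^{-\theta}\mu_iP_j-\mu_i1_{\{i=j\}}.$$

The matrix $(\gamma_iQ_{ij})$ is symmetric. So $\varphi$ is a mixture of exponentials, and $\ln\varphi$ is convex.

The variable $S_e+Y$ has mean $m+1/\kappa=m/\varepsilon$, and $\varphi(S_e+Y)$ is uniform on $(0,1)$. Jensen's inequality gives $\ln\varphi(m/\varepsilon)\le-1$. By convexity, $\varphi(x)\le e^{-\varepsilon x/m}$ for $x\le m/\varepsilon$, which is the Barlow–Marshall bound [17]. Writing $\Xi(x)=A(x)-N(x+t)$, we obtain

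$$Ee^{\theta\Xi(x)}=e^{\lambda\kappa x}\varphi(x+t)^n\le e^{-s/\tau},\qquad0\le x\le\bar x.\tag{15}$$

To pass from (15) to (14), we use positive dependence, in the spirit of Newman and Wright [18]. We need the FKG inequality for point processes [19]. Suppose a point process on a bounded interval has a positive density $\Phi$ with respect to a Poisson process, and that $\Phi(\chi\cup\{u\})/\Phi(\chi)$ is nondecreasing in the configuration $\chi$. Then the process is *associated*: any two increasing square-integrable functions of it are nonnegatively correlated.

We check this condition for one server; compare [20]. Put $g_r(y)=\sum_i\gamma_i\mu_i^re^{-\mu_iy}$. Up to a constant, $\Phi$ is the product of $g_r(y)$ over the gaps of the configuration, including the gaps at the boundary. Here $y$ is the length of the gap, and $r\in\{0,1,2\}$ counts its endpoints that are renewal points.

Inserting a point multiplies $\Phi$ by

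$$\frac{g_{r_1+1}(y_1)\,g_{r_2+1}(y_2)}{g_{r_1+r_2}(y_1+y_2)},\tag{16}$$

where $y_1,y_2$ are its distances to the two ends of its gap, and $r_1,r_2\in\{0,1\}$ indicate which ends are renewal points. The ratio $g_{r_1+r_2}(y_1+y_2)/g_{r_1+1}(y_1)$ is an average of the decreasing function $\mu\mapsto\mu^{r_2-1}e^{-\mu y_2}$, with weights proportional to $\gamma_i\mu_i^{r_1+1}e^{-\mu_iy_1}$.

Adding points on the left can only lower $y_1$ and raise $r_1$. This moves the weights toward larger $\mu_i$ in likelihood ratio order, so (16) does not decrease. The same holds on the right, by symmetry.

Now take a grid $0=x_0<\dots<x_q=\bar x$. Let $\widetilde P_j$ be the law tilted by $e^{\theta\Xi(x_j)}$, and put $F_j=\{\max_{i\le j}\Xi(x_i)\ge0\}$, with $F_{-1}=\emptyset$. Tilting multiplies each insertion ratio by a function of the inserted point alone. So, under $\widetilde P_j$, the arrival process and the $n$ renewal processes are independent and each is associated.

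Both $1_{F_j}$ and $e^{\theta(\Xi(x_{j+1})-\Xi(x_j))}$ increase with the arrivals and decrease with the renewals. They are therefore nonnegatively correlated under $\widetilde P_j$, which means that $\widetilde P_{j+1}(F_j)\ge\widetilde P_j(F_j)$. On $F_j\setminus F_{j-1}$ we have $\Xi(x_j)\ge0$. Hence (15) gives

$$1\ge\widetilde P_q(F_q)\ge\sum_{j=0}^q\widetilde P_j(F_j\setminus F_{j-1})\ge e^{s/\tau}P(F_q).$$

The paths of $\Xi$ are right-continuous step functions, so refining the grid proves (14). ∎

## 5 Applications in Cloud Computing

Suppose that a cloud has measured its arrival process and two moments of its job lengths. Let $n^*$ be the least number of operational machines, greater than $\lambda$, for which $P_G\{W_n>t\}\le\delta$ for every $G\in\mathcal C$.

**Corollary 9.** *Assume $\lambda\to\infty$, $\delta\to0$ and $\ln(1/\delta)=o(\lambda)$. Then*

$$n^*-\lambda\sim\tau^*\ln(1/\delta).$$

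*If in addition the arrivals are Poisson, $\mathcal C=\mathcal H$, $\tau>1$ and $\ln(1/\delta)=o(\sqrt\lambda)$, then $n^*$ eventually differs from $n_0=\lceil\lambda+\tau\ln(1/\delta)\rceil$ by at most one.*

*Proof.* Fix $\eta\in(0,1)$, and apply Proposition 6 with $n=\lceil\lambda+(1\pm\eta)\tau^*\ln(1/\delta)\rceil$. The worst-case probability is $\delta^{1\pm\eta+o(1)}$. Since it is nonincreasing in $n$, the first claim follows.

Under the additional assumptions, Proposition 8 shows that the worst-case probability is at most $(e^{-1/\tau}+o(1))\delta$ with $n_0+1$ machines. It is at least $(e^{1/\tau}-o(1))\delta$ with $n_0-2$ machines. ∎

This gives two design regimes.

- **Short thresholds ($\tau\ge1$).** Rule (1) is sufficient to first order for every service law with the measured moments.
- **Long thresholds ($\tau<1$).** A cloud staffed by (1) has worst-case violation probability $\delta^{\tau/\tau^*+o(1)}$, which is much larger than $\delta$. The constant in (1) falls like $1/t$, whereas the constant that two moments can justify falls only like $1/\ln t$.

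## 6 Numerical Analysis

We evaluate the limiting constant for the class $\mathcal H$. Let

$$p(y)=\int_0^1(1-u)e^{yu}\,du=\frac{e^y-1-y}{y^2}.$$

For $z>1$, substituting $y=z-1/\ell$ in (11) gives $\psi(z)=\max_{y<z}(z-y)p(y)$. At the maximum,

$$z=y+\frac{p(y)}{p'(y)},\qquad\psi(z)=\frac{p(y)^2}{p'(y)}.$$

The first expression has derivative $2-pp''/(p')^2$. This is positive, because a log-concave density on $(0,1)$ has coefficient of variation below one. So the stationary point is unique, and $y$ parametrizes the solution.

The table gives rounded values for Poisson arrivals and $\sigma^2=9$. The transition occurs at $t=5$ mean service times.

| $y$ | $t$ | $\tau$ | $\tau^*$ | $\tau^*/\tau$ |
|---|---|---|---|---|
| – | $\le5$ | $5/t$ | $5/t$ | 1 |
| $-2$ | 12.6 | 0.395 | 0.456 | 1.15 |
| 0 | 21 | $5/21$ | $1/3$ | 1.40 |
| 2 | 44.6 | 0.112 | 0.238 | 2.13 |
| 4 | 127.9 | 0.039 | 0.175 | 4.47 |

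The row $t=21$ is exact. There $z^*=3$, $\psi(3)=3/2$, $\ell^*=1/3$ and $T^*=39$. The extremal law is (12) with $w=4$ and $x=13/\varepsilon$. Asymptotically, it needs 40% more spare machines than (1) provides.

## 7 Conclusion

We determined the worst-case waiting-time exponent of FCFS many-server queues given two moments of the service time, for a fixed threshold and with $\rho_n\to1$ and $n(1-\rho_n)\to\infty$. To first order, the BWT rule of [1] extends uniformly to all such service laws exactly when $\tau\ge1$. Beyond that point two job types defeat it, and (11) gives the best possible replacement. We have not determined the worst case for a bounded number of spare servers, or the prefactor when $\tau\le1$.
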